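\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\PSD}{\mathrm{PSD}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Id}{\mathrm{Id}}

\title{Shift Symmetry and the Mean Field Theory of CNNs:\\
How to Prove the Commutation Theorem Without Computing the Jacobian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a random convolutional neural network (CNN) with many channels, each layer transforms the covariance of the signal by a nonlinear map followed by a spatial average. Xiao et al.\ (2018) showed that the Jacobian of the nonlinear map at its fixed point commutes with the average, so that small perturbations propagate one Fourier mode at a time. Their proof computes the Jacobian and diagonalizes it. We give a proof of a few lines that does neither: the Jacobian commutes with the cyclic shift, and the average is a polynomial in that shift. The argument applies whenever the Jacobian exists. This includes the singular fixed points of the ordered and critical regimes, as well as fixed points where the Jacobian is not diagonalizable, of which we give an example. We also recover the eigenvalues and depth scales.
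\end{abstract}

\section{Introduction}

Whether a very deep network can be trained depends on how well it transmits signals at initialization. Mean field theory turns this question into the study of a recursion for covariance matrices. For fully-connected networks, \citet{poole2016} and \citet{schoenholz2017} identified the fixed points of the recursion and the depth scales on which they are approached. \citet{xiao2018} developed the convolutional theory and found that the depth scale depends on spatial frequency, which led them to their Delta-Orthogonal initialization. This frequency decomposition rests on the one theorem of their paper, Theorem~B.1: the Jacobian $J$ of the covariance map commutes with every diagonal convolution operator.

The original proof has three stages. It first computes the entries of $J$ by Taylor expansion and Gaussian integration by parts (their Lemma~B.2). It then splits the symmetric matrices into two eigenspaces, assuming that the two eigenvalues differ. Finally it checks commutation on each eigenspace, constructing a Fourier basis for one of them. Their Section~2.1.3 shortens the last stage by noting that shifts permute the eigenvectors. Later work has used the Fourier decomposition for the neural tangent kernel \citep{xiao2020} and has put the eigenspace splitting in a general form \citep[Theorem~E.72]{yang2019}. One can also check commutation directly from the entries of $J$. Each of these routes begins by determining the form of $J$.

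Here we show that the form of $J$ is irrelevant. We use the classical principle that the derivative of an equivariant map at a symmetric point is equivariant \citep{golubitsky1988,field2007}. Its closest appearance in mean field theory is in \citet{yang2019}, who observe that the Jacobian for batch normalization inherits the permutation symmetry of the fixed point, and use this ``ultrasymmetry'' to find its eigenspaces. Our contribution is to notice that the principle alone proves the commutation theorem, because a diagonal convolution is a linear combination of symmetries. All three stages above can then be dropped. We prove the instance of the principle that we need, in a one-sided form that remains valid on the boundary of the cone of covariance matrices.

\section{Theoretical results}

We fix notation in Section~\ref{sec:setup} and give the whole proof of the theorem in Section~\ref{sec:main}. Section~\ref{sec:dynamics} derives the consequences for signal propagation and is not used in that proof.

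\subsection{Recursion relation for covariance}\label{sec:setup}

Spatial locations $\alpha,\alpha'$ and offsets $\beta$ range over $\mathbb Z/n\mathbb Z$. Write $\Sym_n$ for the real symmetric $n\times n$ matrices and $\PSD_n$ for the positive semidefinite ones. An activation function $\phi$ and variances $\sigma_w^2,\sigma_b^2$ determine the $\C$-map on $\PSD_n$,
\begin{equation}\label{eq:C}
[\C(\Sigma)]_{\alpha,\alpha'}
=\sigma_w^2\,\E_{h\sim\mathcal N(0,\Sigma)}[\phi(h_\alpha)\phi(h_{\alpha'})]+\sigma_b^2 .
\end{equation}
A diagonal matrix $\A=\operatorname{diag}(a_0,\dots,a_{n-1})$ acts on $\Sym_n$ by circular cross-correlation,
\begin{equation}\label{eq:A}
[\A\star U]_{\alpha,\alpha'}=\sum_{\beta}a_\beta\,U_{\alpha+\beta,\alpha'+\beta}.
\end{equation}
The mean field recursion of a periodic CNN is $\Sigma^{l+1}=\A\star\C(\Sigma^l)$, where $a_\beta$ is the fraction of the weight variance placed at offset $\beta$ \citep{xiao2018,novak2019}. In the theorem, the $a_\beta$ are arbitrary.

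As in \citet{xiao2018}, let $\Sigma^*\in\PSD_n$ be a fixed point of $\C$ of the form
\begin{equation}\label{eq:fixed}
\Sigma^*_{\alpha,\alpha}=q^*,\qquad
\Sigma^*_{\alpha,\alpha'}=c^*q^*\quad(\alpha\ne\alpha').
\end{equation}
The Jacobian of $\C$ at $\Sigma^*$ is the linear map $J:\Sym_n\to\Sym_n$ such that
\begin{equation}\label{eq:J}
\C(\Sigma^*+\Delta)=\Sigma^*+J(\Delta)+o(\|\Delta\|)
\qquad\text{as }\Delta\to0\text{ with }\Sigma^*+\Delta\in\PSD_n .
\end{equation}
If $\Sigma^*$ is positive definite, this is the ordinary derivative. The constraint on $\Delta$ matters when $c^*=1$, since $\Sigma^*$ then lies on the boundary of the domain of $\C$.

\subsection{The Jacobian of the $\C$-map}\label{sec:main}

\begin{theorem}[{\citealp[Theorem~B.1]{xiao2018}}]\label{thm:main}
For every $n\times n$ diagonal matrix $\A$ and every $U\in\Sym_n$, the Jacobian $J$ of $\C$ at $\Sigma^*$ satisfies
\[
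\A\star J(U)=J(\A\star U).
\]
\end{theorem}

\begin{proof}
Define the shift $T$ by $[TU]_{\alpha,\alpha'}=U_{\alpha+1,\alpha'+1}$, and note that $T\Sigma^*=\Sigma^*$. If $h\sim\mathcal N(0,\Sigma)$, then $(h_{\alpha+1})_\alpha\sim\mathcal N(0,T\Sigma)$. Hence $T$ preserves $\PSD_n$, and $\C(T\Sigma)=T\C(\Sigma)$ by eqn.~\eqref{eq:C}. For $U\in\PSD_n$, eqn.~\eqref{eq:J} therefore gives
\[
J(TU)
=\lim_{t\downarrow0}\frac{\C(\Sigma^*+t\,TU)-\Sigma^*}{t}
=\lim_{t\downarrow0}\,T\,\frac{\C(\Sigma^*+tU)-\Sigma^*}{t}
=TJ(U).
\]
Every symmetric matrix is a difference of two matrices in $\PSD_n$, so $JT=TJ$ on $\Sym_n$. Thus $J$ commutes with $\sum_\beta a_\beta T^\beta$, which by eqn.~\eqref{eq:A} is the operator $U\mapsto\A\star U$.
\end{proof}

\subsection{Dynamics of signal propagation}\label{sec:dynamics}

The entries of $J$ are needed only to find the values of the decay rates. The formulas in the next lemma are those of \citet[Lemma~B.2]{xiao2018}. The lemma also confirms that $J$ exists for activations such as $\tanh$, including at $c^*=1$. We first draw its consequences and then prove it in the Supplemental Material (SM).

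Let $n\ge2$. Define operators $D$ and $N$ on $\Sym_n$ by
\[
[DU]_{\alpha,\alpha'}=\delta_{\alpha,\alpha'}U_{\alpha,\alpha},\qquad
[NU]_{\alpha,\alpha'}=(1-\delta_{\alpha,\alpha'})(U_{\alpha,\alpha}+U_{\alpha',\alpha'}).
\]
Call a function $g$ \emph{exponentially bounded} if $|g(x)|\le Ke^{K|x|}$ for some $K$.

\begin{lemma}\label{lem:J}
Suppose that $\phi\in C^2$ and that $\phi,\phi',\phi''$ are exponentially bounded. Then $J$ exists and
\begin{equation}\label{eq:formula}
J=\chi_{c^*}\Id+M,\qquad M=(\chi_{q^*}-\chi_{c^*})D+\kappa N,
\end{equation}
where, with $h\sim\mathcal N(0,\Sigma^*)$,
\[
\chi_{q^*}=\sigma_w^2\,\E[\phi'(h_0)^2+\phi(h_0)\phi''(h_0)],\quad
\chi_{c^*}=\sigma_w^2\,\E[\phi'(h_0)\phi'(h_1)],\quad
\kappa=\tfrac12\sigma_w^2\,\E[\phi(h_0)\phi''(h_1)].
\]
If $\phi\in C^4$ and its third and fourth derivatives are also exponentially bounded, the error in eqn.~\eqref{eq:J} is $O(\|\Delta\|^2)$.
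\end{lemma}

\subsubsection{Fourier modes and depth scales}

Now take $a_\beta\ge0$ with $\sum_\beta a_\beta=1$. Then $\A\star\Sigma^*=\Sigma^*$, and the linearization of the mean field recursion at $\Sigma^*$ is
\begin{equation}\label{eq:linear}
\epsilon^{l+1}=\A\star J(\epsilon^l).
\end{equation}
With $\zeta=e^{2\pi i/n}$, put
\[
\mathcal F(U)_{p,p'}=\sum_{\alpha,\alpha'}\zeta^{-p\alpha-p'\alpha'}U_{\alpha,\alpha'},
\qquad
\lambda_{p,p'}=\sum_\beta a_\beta\,\zeta^{(p+p')\beta}.
\]

\begin{corollary}\label{cor:modes}
Let $\phi$ be as in Lemma~\ref{lem:J}, let $\epsilon^l$ solve eqn.~\eqref{eq:linear} with $\epsilon^0=U$, and let $l\ge1$.
\begin{enumerate}
\item If $\chi_{q^*}\ne\chi_{c^*}$, put $U_{\rm d}=MU/(\chi_{q^*}-\chi_{c^*})$ and $U_{\rm o.d.}=U-U_{\rm d}$. Then
\[
\mathcal F(\epsilon^l)_{p,p'}
=(\lambda_{p,p'}\chi_{q^*})^l\,\mathcal F(U_{\rm d})_{p,p'}
+(\lambda_{p,p'}\chi_{c^*})^l\,\mathcal F(U_{\rm o.d.})_{p,p'}.
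\]
\item If $\chi_{q^*}=\chi_{c^*}=\chi$, then
\[
\mathcal F(\epsilon^l)_{p,p'}
=\lambda_{p,p'}^l\,\mathcal F\big(\chi^lU+l\chi^{l-1}\kappa NU\big)_{p,p'}.
\]
\item We have $\epsilon^l\to0$ for all $U$ if and only if $|\chi_{q^*}|<1$ and $|\chi_{c^*}|<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $\epsilon^l=(\sum_\beta a_\beta T^\beta)^lJ^lU$. The shift $T$ multiplies the $(p,p')$ Fourier coefficient by $\zeta^{p+p'}$, so
\[
\mathcal F(\epsilon^l)_{p,p'}=\lambda_{p,p'}^l\,\mathcal F(J^lU)_{p,p'}.
\]
The relations $D^2=D$, $ND=N$ and $DN=N^2=0$ give $M^2=(\chi_{q^*}-\chi_{c^*})M$. In case~1, $P=M/(\chi_{q^*}-\chi_{c^*})$ is therefore a projection, and $J^l=\chi_{q^*}^lP+\chi_{c^*}^l(\Id-P)$. In case~2, $M=\kappa N$ has square zero, and $J^l=\chi^l\Id+l\chi^{l-1}\kappa N$.

These formulas and $|\lambda_{p,p'}|\le1$ prove sufficiency in part~3. For necessity, note that $\epsilon^l=J^lU$ whenever $TU=U$. The choice $U=I$ gives diagonal entries $\chi_{q^*}^l$, and the choice $U=\mathbf 1\mathbf 1^\top-I$ gives $\epsilon^l=\chi_{c^*}^lU$.
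\end{proof}

Part~1 is the mode decomposition of \citet{xiao2018}. In particular, when $0<|\lambda_{p,p'}\chi_{c^*}|<1$, the off-diagonal component at frequency $(p,p')$ decays on the depth scale $\xi_{p,p'}=-1/\log|\lambda_{p,p'}\chi_{c^*}|$. If all of the variance sits at $\beta=0$, as in the Delta-Orthogonal kernel, then every $\lambda_{p,p'}$ equals one and the depth scales coincide.

\subsubsection{A fixed point without an eigenbasis}

The second case of Corollary~\ref{cor:modes} occurs with $\kappa\neq0$. Take $\phi(x)=x^2-2$, $\sigma_w^2=1/3$ and $\sigma_b=0$. The Gaussian fourth-moment formula gives
\[
[\C(\Sigma)]_{\alpha,\alpha'}
=\tfrac13\big[(\Sigma_{\alpha,\alpha}-2)(\Sigma_{\alpha',\alpha'}-2)+2\Sigma_{\alpha,\alpha'}^2\big].
\]
Thus $q^*=1$, $c^*=1/2$ is a fixed point, and differentiating there yields $J=\frac23\Id-\frac13N$. Since $N\ne0$ and $N^2=0$, this linearly stable fixed point has a Jacobian that is not diagonalizable. A proof through eigenspaces needs an additional step here, such as a limit in the coefficients of eqn.~\eqref{eq:formula}. The proof in Section~\ref{sec:main} applies unchanged.

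\section{Discussion}

The commutation theorem follows from the fact that relabeling the pixels cyclically changes neither the $\C$-map nor its fixed point. The same proof works with $T$ replaced by any permutation of the indices that fixes $\Sigma^*$. For $m$ inputs and $d$-dimensional periodic convolutions, take the index set $\{1,\dots,m\}\times(\mathbb Z/n\mathbb Z)^d$ and let $T$ run over the translations of the second factor. The averaging operator is a linear combination of these translations, so it commutes with the Jacobian at every translation-invariant fixed point, whether or not that point has the form~\eqref{eq:fixed}. Like the original theorem, our argument concerns periodic boundary conditions. With zero padding, the average is built from truncated shifts, which are not permutations.

\appendix
\begin{center}
\textbf{\large Supplemental Material}
\end{center}

\section{Existence and entries of the Jacobian}

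We use the standard Gaussian interpolation proof of Price's theorem \citep{price1958}; see also \citet{voigtlaender2017} for general versions of that theorem. Interpolation does not require the covariances to be invertible.

\begin{proof}[Proof of Lemma~\ref{lem:J}]
Write $\langle f\rangle_\Sigma=\E_{h\sim\mathcal N(0,\Sigma)}f(h)$. Let $f\in C^2(\mathbb R^n)$ be exponentially bounded together with its first and second derivatives. These bounds justify each exchange of a limit and an expectation below.

Suppose $\Sigma^*+\Delta\in\PSD_n$. Take independent $X\sim\mathcal N(0,\Sigma^*)$ and $Y\sim\mathcal N(0,\Sigma^*+\Delta)$, and set $Z=X\cos\theta+Y\sin\theta$ and $\dot Z=dZ/d\theta$. Then
\[
\E[ZZ^\top]=\Sigma^*+\Delta\sin^2\theta,\qquad
\E[\dot ZZ^\top]=\Delta\sin\theta\cos\theta .
\]
Write $(Z,\dot Z)$ as a linear function of independent standard Gaussians, and apply $\E[u\,g(u)]=\E[g'(u)]$ in each of them. This gives
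\[
\frac{d}{d\theta}\E f(Z)
=\sum_i\E[\dot Z_i\,\partial_if(Z)]
=\sin\theta\cos\theta\sum_{i,j}\Delta_{i,j}\,\E[\partial_i\partial_jf(Z)].
\]
Integrating over $[0,\pi/2]$ and substituting $t=\sin^2\theta$, we obtain
\begin{equation}\label{eq:price}
\langle f\rangle_{\Sigma^*+\Delta}-\langle f\rangle_{\Sigma^*}
=\frac12\sum_{i,j}\Delta_{i,j}\int_0^1\langle\partial_i\partial_jf\rangle_{\Sigma^*+t\Delta}\,dt .
\end{equation}
If $g$ is continuous and exponentially bounded, then $\langle g\rangle_\Sigma=\E_{u\sim\mathcal N(0,I)}\,g(\Sigma^{1/2}u)$ is continuous on $\PSD_n$ by dominated convergence. The right side of eqn.~\eqref{eq:price} is therefore
\[
\frac12\sum_{i,j}\Delta_{i,j}\langle\partial_i\partial_jf\rangle_{\Sigma^*}+o(\|\Delta\|).
\]
If $f\in C^4$ with exponentially bounded derivatives through order four, apply eqn.~\eqref{eq:price} to $\partial_i\partial_jf$ and $t\Delta$. It shows that each integrand is within $O(\|\Delta\|)$ of its value at $t=0$, so the error improves to $O(\|\Delta\|^2)$.

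Now take $f(h)=\sigma_w^2\phi(h_\alpha)\phi(h_{\alpha'})+\sigma_b^2$. The law $\mathcal N(0,\Sigma^*)$ is exchangeable, so the linear term equals
\[
\begin{cases}
\chi_{q^*}\Delta_{\alpha,\alpha}, & \alpha=\alpha',\\
\chi_{c^*}\Delta_{\alpha,\alpha'}+\kappa(\Delta_{\alpha,\alpha}+\Delta_{\alpha',\alpha'}), & \alpha\ne\alpha'.
\end{cases}
\]
This is eqn.~\eqref{eq:formula}.
\end{proof}

Theorem~\ref{thm:main} also covers nonsmooth activations. If $\Sigma^*$ is positive definite, then $J$ exists for every measurable, exponentially bounded $\phi$, since one can differentiate the Gaussian density under the integral in eqn.~\eqref{eq:C}. For ReLU, $J$ exists whenever $q^*>0$, including at $c^*=1$. Indeed, for variances $q,q'>0$ and correlation $c$, the expectation in eqn.~\eqref{eq:C} is $\sqrt{qq'}\,g(c)$ with $2\pi g(c)=\sqrt{1-c^2}+c(\pi-\arccos c)$ \citep{cho2009}, and $2\pi g'(c)=\pi-\arccos c$ is continuous on $[-1,1]$.

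\end{document}
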